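\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{AdaSPS and AdaSLS by One Induction:\\
A Simpler Proof of Robust Convergence and Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Stich proved that projected SGD with their stepsizes AdaSPS and AdaSLS converges on
smooth convex problems at the rate $\cO(1/T+\sigma/\sqrt T)$, where $\sigma$ vanishes under
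interpolation. Their proof follows the usual AdaGrad analysis: summation by parts, a lemma on sums
with square roots, Jensen's inequality for the square root, and a quadratic inequality.
We give a proof that needs none of these four steps. The induction hypothesis is a bound of
constant-stepsize form with its parameters left free, and the induction closes because the values
used by the algorithm minimize that bound. The result is linear in the observed losses, so one can
take expectations directly. The argument covers both stepsizes at once, under the original
assumptions and with no loss in the constants. We also give short proofs of the accompanying
theorems on interpolation and variance reduction.
\end{abstract}

\section{Introduction}

A good stepsize for stochastic gradient descent (SGD) depends on the smoothness of the objective and
on the noise at the solution, and a user rarely knows either. The stochastic Polyak stepsize
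(SPS)~\cite{sps} and stochastic line-search (SLS)~\cite{sls} read a stepsize off the sampled loss.
They are fast when all losses share a minimizer, but otherwise they are only guaranteed to approach
a neighborhood of the solution. DecSPS~\cite{decsps} restores convergence through a prescribed
decay, and gives up the fast rate.

Jiang and Stich~\cite{js} obtained both properties with AdaSPS and AdaSLS. Their main theorem
\cite[Theorem~1]{js} gives the rate $\cO(1/T)$ under interpolation and $\cO(1/\sqrt T)$ in general.
It holds for every value of the tuning constant and does not require the individual losses to be
convex.

The proof in~\cite{js} is elementary, but it has several stages. One sums a one-step inequality and
estimates the two resulting sums by different methods. This leaves a random square root, which must
be moved past an expectation and then removed by solving a quadratic inequality. In this work, we
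strengthen the claim so that it can be proved one step at a time, in a form that has no square root.

\subsection{Main contributions}
Table~\ref{tab} compares the two proofs of the main theorem.
\begin{itemize}
\item In Section~\ref{sec:main}, we write AdaSPS and AdaSLS as a single rule and derive
\cite[Theorem~1]{js} from one induction. The whole argument consists of Section~\ref{sec:rule} and
Appendices~\ref{app:prelim} and~\ref{app:main}. We also recover the interpolation rates
\cite[Theorems~2 and~6]{js}, where a lower bound on the stepsize comes from dividing one inequality
by another.
\item In Section~\ref{sec:vr}, we deduce the variance-reduction theorem \cite[Theorem~8]{js} from the
same induction. A scalar recursion takes the place of the Lyapunov function on gradient differences.
\end{itemize}
The algorithms and the rates are due to Jiang and Stich. Our contribution is the proof.

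\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task} & \textbf{Jiang and Stich~\cite{js}} & \textbf{This work}\\
\midrule
Sum the distance terms & summation by parts & one induction\\
Sum the gradient terms & square-root summation lemma & the same induction\\
Take expectations & Jensen's inequality for $\sqrt{\,\cdot\,}$ & linearity\\
Extract the rate & lemma on quadratic inequalities & a linear inequality\\
Cover AdaSLS & a second pass through the proof & a change of notation\\
\bottomrule
\end{tabular}
\caption{Tools used to prove the general convex theorem.}
\label{tab}
\end{table}

\subsection{More related work}
The proof pattern of~\cite{js} comes from the analysis of self-tuning online methods and
AdaGrad~\cite{acg,adagrad,lyc,adasvrg}. Oikonomou and Loizou~\cite{ol} extend AdaSPS to momentum.
They state smaller constants, assuming that each loss is convex, and they also estimate the two sums
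by separate lemmas. The most compact version of this pattern that we know is written for
AdaGrad-Norm by Ou and Wang~\cite[Appendix~E.2]{ow}. It retains summation by parts, the square-root
summation and Jensen's inequality.

Our induction is an instance of the be-the-leader argument~\cite{kv}. Gupta, Koren and
Singer~\cite{gks} used that argument for the gradient terms of AdaGrad, treating the distance terms
separately. Here it handles both, and a free parameter is kept until after the expectation is taken.
Comparing an adaptive method with a fixed stepsize that exists only in the analysis is also a known
idea; see Rodomanov, Jiang and Stich~\cite{rjs}. So is the use of losses to bound squared
gradients~\cite{sst}.

For variance reduction, we subtract from each loss its tangent plane at the solution. This device
appears in the analysis of SVRG~\cite{svrg} and motivates the algorithm in \cite[Section~4.1]{js}.
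We apply to the shifted losses the lower bound that \cite[Appendix~F]{js} suggests for
implementation. The recursion for the objective value at a random snapshot is standard for loopless
methods with a constant refresh probability~\cite{lsvrg,fl}.

\section{Problem setup and background}

\subsection{Notations}
The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\R^d$. Throughout, each $f_i$ is $L$-smooth (its
gradient is $L$-Lipschitz), and $f$ is convex with a global minimizer $\xx^\star$ and minimum value
$f^\star$. At step $t$, a batch $i_t\subseteq[n]$ of size $B$ is drawn uniformly and independently of
the past. Its average loss is $f_{i_t}$, with finite infimum $f_{i_t}^\star$, and each batch comes
with a lower bound $\ell_{i_t}^\star\le f_{i_t}^\star$. As in~\cite{js}, put
\[
\sigma_{f,B}^2=f^\star-\E[f_{i_t}^\star],\qquad
\mathrm{err}_{f,B}^2=\E[f_{i_t}^\star-\ell_{i_t}^\star].
\]
We write $\E_t$ for the expectation given everything that precedes the draw of $i_t$. We also write
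$\Delta(\xx)=f(\xx)-f^\star$, $r_t=\|\xx_t-\xx^\star\|^2$ and
$\bar\xx_T=\frac1T\sum_{t=0}^{T-1}\xx_t$.

\subsection{SGD with AdaSPS and AdaSLS}
Let $\cX$ be a compact convex set of diameter $D$ that contains $\xx_0$ and $\xx^\star$. With
$\bg_t=\nabla f_{i_t}(\xx_t)$, projected SGD (PSGD) is the iteration
\begin{equation}\label{eq:psgd}
\xx_{t+1}=\Pi_\cX(\xx_t-\eta_t\bg_t).
\end{equation}
For constants $c_p,c_l>0$ and $\eta_{-1}=+\infty$, the two stepsizes of~\cite{js} are
\begin{align}
\eta_t&=\min\Biggl\{\frac{f_{i_t}(\xx_t)-\ell_{i_t}^\star}
{c_p\|\bg_t\|^2\sqrt{\sum_{s=0}^t(f_{i_s}(\xx_s)-\ell_{i_s}^\star)}},\ \eta_{t-1}\Biggr\},
\tag{AdaSPS}\\
\eta_t&=\min\Biggl\{\frac{\gamma_t}{c_l\sqrt{\sum_{s=0}^t\gamma_s\|\bg_s\|^2}},\ \eta_{t-1}\Biggr\}.
\tag{AdaSLS}
\end{align}
Here $\rho\in(0,1)$, $\beta\in[\frac12,1)$ and $\gamma_{\max}>0$ are fixed, and $\gamma_t$ is the first
of the numbers $\gamma_{\max},\beta\gamma_{\max},\beta^2\gamma_{\max},\dots$ to pass the Armijo test
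\begin{equation}\label{eq:armijo}
f_{i_t}(\xx_t-\gamma\bg_t)\le f_{i_t}(\xx_t)-\rho\gamma\|\bg_t\|^2 .
\end{equation}
If $\bg_t=0$, we set $\xx_{t+1}=\xx_t$ and $\eta_t=\eta_{t-1}$, which agrees with the formulas
whenever they are defined. Thus $\eta_t=+\infty$ only while all gradients so far are zero.

\section{Adaptive SGD with Polyak stepsize and line-search}\label{sec:main}

\subsection{One rule for both methods}\label{sec:rule}
AdaSLS is AdaSPS with the loss gap replaced by the decrease that the Armijo test guarantees. To see
this, define $\delta_t,\ell_t,c,m$ as follows.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $\delta_t$ & $\ell_t$ & $c$ & $m$\\
\midrule
AdaSPS & $f_{i_t}(\xx_t)-\ell_{i_t}^\star$ & $\ell_{i_t}^\star$ & $c_p$ & $1/(2L)$\\[2pt]
AdaSLS & $\rho\gamma_t\|\bg_t\|^2$ & $f_{i_t}^\star$ & $c_l\sqrt\rho$ &
$\rho\min\{(1-\rho)/L,\gamma_{\max}\}$\\
\bottomrule
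\end{tabular}
\end{center}
With $S_t=\sum_{s=0}^t\delta_s$, both stepsizes read
\begin{equation}\label{eq:rule}
\eta_t=\min\Bigl\{\frac{\delta_t}{c\|\bg_t\|^2\sqrt{S_t}},\ \eta_{t-1}\Bigr\}.
\end{equation}
Smoothness enters through the standard estimates
\begin{equation}\label{eq:delta}
m\|\bg_t\|^2\le\delta_t\le f_{i_t}(\xx_t)-\ell_t ,
\end{equation}
which are checked in Appendix~\ref{app:prelim}. By the first of them, every candidate stepsize in
\eqref{eq:rule} up to time $t$ is at least $m/(c\sqrt{S_t})$. Hence, once $\eta_t$ is finite, we have
$S_t>0$ and
\begin{equation}\label{eq:step}
\eta_t\|\bg_t\|^2\le\frac{\delta_t}{c\sqrt{S_t}},\qquad \eta_t\ge\frac{m}{c\sqrt{S_t}} .
\end{equation}
The rates depend on two constants,
\begin{equation}\label{eq:tau}
\tau=\frac{cD^2}{2m}+\frac1c,\qquad \nu=\sqrt{f^\star-\E[\ell_t]} .
\end{equation}

\subsection{Convergence rates}
The proofs of the following statements are in Appendix~\ref{app:proofs}.

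\begin{theorem}[General convex]\label{thm:main}
Let $f$ be convex and each $f_i$ be $L$-smooth. For every $T\ge1$, PSGD with AdaSPS or AdaSLS
satisfies
\[
\E[f(\bar\xx_T)-f^\star]\le\frac{\tau^2}{T}+\frac{\tau\nu}{\sqrt T}.
\]
Written out, the constants are
\begin{align*}
&\text{(AdaSPS)} & \tau&=c_pLD^2+\frac1{c_p}, & \nu^2&=\sigma_{f,B}^2+\mathrm{err}_{f,B}^2,\\
&\text{(AdaSLS)} & \tau&=\max\Bigl\{\frac{L}{1-\rho},\frac1{\gamma_{\max}}\Bigr\}
\frac{c_lD^2}{2\sqrt\rho}+\frac1{c_l\sqrt\rho}, & \nu^2&=\sigma_{f,B}^2 .
\end{align*}
\end{theorem}

Doubling the first summand of $\tau$ gives the constants $\tau_p$ and $\tau_l$ of
\cite[Theorem~1]{js}, so that theorem follows in full. The proof rests on a deterministic lemma.

\begin{lemma}[Free parameters]\label{lem:free}
Let $\bg_t$ be any vectors and $\delta_t\ge m\|\bg_t\|^2$ any numbers, and run \eqref{eq:psgd} with
the stepsize \eqref{eq:rule}. For every $t\ge-1$, every $\eta\in(0,\eta_t]$ and every $K>0$,
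\begin{equation}\label{eq:free}
2\sum_{s=0}^t\lin{\bg_s,\xx_s-\xx^\star}\le\frac{D^2-r_{t+1}}{\eta}+\frac1c\Bigl(K+\frac{S_t}{K}\Bigr).
\end{equation}
In particular, the left side is at most $\tau(K+S_t/K)$ for every $K>0$.
\end{lemma}

\textbf{Discussion.} The right side of \eqref{eq:free} is what telescoping would give if the stepsize
were frozen at $\eta$ and the normalizer $\sqrt{S_s}$ at $K$, plus a penalty $K/c$. The values
$(\eta_t,\sqrt{S_t})$ used by the algorithm minimize it. A bound proved for these values therefore
holds for all admissible ones. These include the values needed at the next step, and also a
deterministic $K$ that we choose at the end.

\medskip
\textbf{Interpolation.} For convex losses with a common minimizer, the projection can be dropped.

\begin{theorem}[Individual convex + interpolation]\label{thm:interp}
Let each $f_i$ be convex and $L$-smooth, and let $\nu=0$. Choose $c=c^{\mathrm{scale}}/\sqrt{\delta_0}$
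with $c^{\mathrm{scale}}\ge1$, assuming $\delta_0>0$ so that this is defined. Put
$\underline\eta=m^2\delta_0/((c^{\mathrm{scale}})^2r_0)$. For every $T\ge1$, SGD without projection,
with AdaSPS or AdaSLS, satisfies
\[
\E\Bigl[f\Bigl(\frac1T\sum_{t=1}^T\xx_t\Bigr)-f^\star\Bigr]
\le\E_{i_0}\Bigl[\frac1{\underline\eta}\Bigr]\frac{r_0}{T}.
\]
If $f$ is also $\mu$-strongly convex, then $\E[r_{T+1}]\le\E_{i_0}[(1-\mu\underline\eta)^T]\,r_0$.
\end{theorem}

Substituting $m$, $c$ and $\delta_0$ gives the parameter choices and bounds of
\cite[Theorems~2 and~6]{js}. (The AdaSPS bounds there identify $f_{i_0}^\star$ with $f^\star$. We keep
the two apart.)

\section{AdaSPS and AdaSLS with variance reduction}\label{sec:vr}

\subsection{Algorithms}
The methods AdaSVRPS and AdaSVRLS of~\cite{js} keep a snapshot $\ww_t$, starting from $\ww_0=\xx_0$.
For a constant $\mu_F>0$, step $t$ forms the function
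\[
F_t(\xx)=f_{i_t}(\xx)+\lin{\nabla f(\ww_t)-\nabla f_{i_t}(\ww_t),\xx}+\frac{\mu_F}{2}\|\xx-\xx_t\|^2 .
\]
It then takes the PSGD step with AdaSPS or AdaSLS, respectively, using $F_t$ in place of $f_{i_t}$ and
$F_t^\star=\min F_t$ as the lower bound. Finally, an independent coin sets $\ww_{t+1}=\xx_t$ with
probability $p_{t+1}$, and $\ww_{t+1}=\ww_t$ otherwise.

\subsection{Convergence}
\begin{theorem}[Variance reduction]\label{thm:vr}
Let each $f_i$ be convex and $L$-smooth, and let $p_t=1/(at+1)$ with $0\le a<1$. Let $\tau_F$ be the
constant $\tau$ of Theorem~\ref{thm:main} with $L+\mu_F$ in place of $L$. For every $T\ge1$, AdaSVRPS
and AdaSVRLS satisfy
\[
\E[f(\bar\xx_T)-f^\star]\le\frac{\kappa\tau_F^2}{T},\qquad \kappa=1+\frac{2L}{(1-a)\mu_F}.
\]
\end{theorem}

Again, doubling the first summand of $\tau_F$ gives the original statement \cite[Theorem~8]{js}.
Lemma~\ref{lem:free} applies to these methods unchanged, so only the expected accumulator
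$\E[S_{T-1}]$ has to be estimated.

\section{Conclusion and future work}
The robust rates of AdaSPS and AdaSLS follow from a bound of constant-stepsize form that the algorithm
minimizes at every step. The diameter enters the induction only through the sign of $D^2-r_{t+1}$.
It would be interesting to find an equally short argument for methods that estimate this distance as
they run.

\appendix
\numberwithin{equation}{section}

\section{Technical preliminaries}\label{app:prelim}
We verify \eqref{eq:delta} by the usual arguments~\cite{sps,sls}. If $h$ is $L$-smooth, convex or not,
then the descent lemma \cite[Lemma~1.2.3]{nesterov} gives
\begin{equation}\label{eq:descent}
h(\xx-\gamma\nabla h(\xx))\le h(\xx)-\gamma\Bigl(1-\frac{L\gamma}{2}\Bigr)\|\nabla h(\xx)\|^2 .
\end{equation}
Taking $\gamma=1/L$ yields
\begin{equation}\label{eq:self}
\|\nabla h(\xx)\|^2\le2L\,(h(\xx)-\inf h),
\end{equation}
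which proves \eqref{eq:delta} for AdaSPS.

For AdaSLS, \eqref{eq:descent} shows that every positive $\gamma\le2(1-\rho)/L$ passes the test
\eqref{eq:armijo}. Since $\beta\ge\frac12$, the search returns
$\gamma_t\ge\min\{(1-\rho)/L,\gamma_{\max}\}$, which is the lower bound in \eqref{eq:delta}. The upper
bound holds because the left side of \eqref{eq:armijo} is at least $f_{i_t}^\star$.

\section{Proofs of main results}\label{app:proofs}

\subsection{Proofs of Lemma~\ref{lem:free} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
We use induction on $t$. While $\eta_t=+\infty$, and in particular for $t=-1$, the left side is zero
and both claims are trivial. Otherwise, nonexpansiveness of the projection gives
$r_{t+1}\le\|\xx_t-\eta_t\bg_t-\xx^\star\|^2$. Expanding the square and using \eqref{eq:step},
\[
2\lin{\bg_t,\xx_t-\xx^\star}\le\frac{r_t-r_{t+1}}{\eta_t}+\frac{\delta_t}{c\sqrt{S_t}} .
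\]
Add this to \eqref{eq:free} for $t-1$, taken at $(\eta,K)=(\eta_t,\sqrt{S_t})$, which is allowed since
$\eta_t\le\eta_{t-1}$. The sum is \eqref{eq:free} for $t$ at the same pair. This pair minimizes the
right side of \eqref{eq:free}, because $r_{t+1}\le D^2$ and $2\sqrt{S_t}\le K+S_t/K$. So
\eqref{eq:free} holds for all admissible pairs.

For the last claim, take $\eta=\eta_t$ and use
$1/\eta_t\le\frac cm\sqrt{S_t}\le\frac{c}{2m}(K+S_t/K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G=\sum_{t=0}^{T-1}\E[\Delta(\xx_t)]$. Since $f$ is convex and $\E_t[\bg_t]=\nabla f(\xx_t)$, we
have $\E[\Delta(\bar\xx_T)]\le G/T$ and $\E_t\lin{\bg_t,\xx_t-\xx^\star}\ge\Delta(\xx_t)$. Taking
expectations in Lemma~\ref{lem:free} gives, for every constant $K>0$,
\begin{equation}\label{eq:linear}
2KG\le\tau\bigl(K^2+\E[S_{T-1}]\bigr).
\end{equation}
By \eqref{eq:delta}, $\E_t[\delta_t]\le\Delta(\xx_t)+\nu^2$, so $\E[S_{T-1}]\le G+b^2$ with
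$b=\nu\sqrt T$. Choose $K=\tau+b$. Then $2K-\tau=K+b$, and \eqref{eq:linear} yields
\[
(K+b)\,G\le\tau(K^2+b^2)\le\tau K(K+b).
\]
Hence $G\le\tau K=\tau^2+\tau\nu\sqrt T$. Divide by $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}
\begin{proof}
The quantity $f_{i_t}(\xx^\star)-\ell_t$ is nonnegative with mean $\nu^2=0$, so it vanishes. By
\eqref{eq:delta} and convexity of $f_{i_t}$, we get $\delta_t\le\lin{\bg_t,\xx_t-\xx^\star}$. In
particular $r_0>0$ and $\bg_0\ne0$, so all stepsizes are finite. Since $c\sqrt{S_t}\ge1$,
\eqref{eq:step} gives $\eta_t\|\bg_t\|^2\le\delta_t$. Expanding the square,
\begin{equation}\label{eq:fejer}
r_{t+1}\le r_t-\eta_t\lin{\bg_t,\xx_t-\xx^\star}\le r_t-\eta_t\delta_t .
\end{equation}
Therefore $\eta_tS_t\le\sum_{s=0}^t\eta_s\delta_s\le r_0$, while $\eta_t^2S_t\ge m^2/c^2$ by
\eqref{eq:step}. Dividing gives $\eta_t\ge m^2/(c^2r_0)=\underline\eta$. The inner product in
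\eqref{eq:fejer} is nonnegative and $\underline\eta$ depends only on $i_0$, so for $t\ge1$,
\[
\E_t[r_{t+1}]\le r_t-\underline\eta\,\lin{\nabla f(\xx_t),\xx_t-\xx^\star}.
\]
Condition on $i_0$ and note that $r_1\le r_0$. The last inner product is at least $\Delta(\xx_t)$, so
summing gives $\sum_{t=1}^T\E[\Delta(\xx_t)\mid i_0]\le r_0/\underline\eta$. Under strong convexity it
is at least $\mu r_t$, and iterating gives $\E[r_{T+1}\mid i_0]\le(1-\mu\underline\eta)^Tr_0$. Here
$1-\mu\underline\eta>0$, because $m\le1/(2L)$, $\delta_0\le Lr_0/2$ and $\mu\le L$. Averaging over
$i_0$, and using convexity of $f$ for the first bound, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vr}}
\begin{proof}
The function $F_t$ is $(L+\mu_F)$-smooth and $\E_t[\nabla F_t(\xx_t)]=\nabla f(\xx_t)$. With $G$ defined
as before, \eqref{eq:linear} therefore holds with $\tau_F$ in place of $\tau$. It suffices to show
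that $\E[S_{T-1}]\le\kappa G$, since the choice $K=\kappa\tau_F$ then gives $G\le\kappa\tau_F^2$.

Let
\[
\phi_t(\xx)=f_{i_t}(\xx)-f_{i_t}(\xx^\star)-\lin{\nabla f_{i_t}(\xx^\star),\xx-\xx^\star},\qquad
\vv_t=\nabla f(\ww_t)-\nabla\phi_t(\ww_t).
\]
The function $\phi_t$ is nonnegative and $L$-smooth, and $\E_t[\phi_t]=\Delta$ because
$\nabla f(\xx^\star)=0$. Up to an additive constant, $F_t(\xx)$ equals
\[
\phi_t(\xx)+\lin{\vv_t,\xx-\xx_t}+\frac{\mu_F}{2}\|\xx-\xx_t\|^2 .
\]
This expression takes the value $\phi_t(\xx_t)$ at $\xx_t$ and is at least $-\|\vv_t\|^2/(2\mu_F)$
everywhere. A variance is at most the second moment, so \eqref{eq:self} gives
$\E_t\|\vv_t\|^2\le\E_t\|\nabla\phi_t(\ww_t)\|^2\le2L\Delta(\ww_t)$. Thus
\begin{equation}\label{eq:vrgap}
\E_t[\delta_t]\le\E_t[F_t(\xx_t)-F_t^\star]\le\Delta(\xx_t)+\frac{L}{\mu_F}\Delta(\ww_t).
\end{equation}
Put $u_t=\E[\Delta(\ww_t)]$. The coin gives $u_{t+1}=(1-p_{t+1})u_t+p_{t+1}\E[\Delta(\xx_t)]$. Since
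$1/p_{t+1}=1/p_t+a$, this reads
\[
(1-a)u_t=\E[\Delta(\xx_t)]+\frac{u_t}{p_t}-\frac{u_{t+1}}{p_{t+1}} .
\]
Summing, $(1-a)\sum_{t=0}^{T-1}u_t\le G+\Delta(\xx_0)\le2G$. Together with \eqref{eq:vrgap}, this
gives $\E[S_{T-1}]\le\kappa G$.
\end{proof}

\end{document}
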